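# Optimal Error Propagation for Cascaded Supervised Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cascaded Supervised IRL (CSI) algorithm of Klein, Piot, Geist and Pietquin learns a reward from one classification and one regression. Its guarantee adds the two errors and multiplies the second by a concentration coefficient that may be infinite. We prove a stronger theorem, of which that guarantee is the extreme case. Once the actions rejected by the classifier receive a suitable constant penalty, the regression error enters only through its product with a power of the classification error. The concentration coefficient then appears under a root, or not at all. A lower bound shows that no other way of combining the two learners does better by more than a universal constant, unless it abandons the reward that CSI estimates. With $n$ expert transitions and no other data, the expert's suboptimality decays as $1/n$ instead of $1/\sqrt n$. We determine the minimax rate up to a logarithm, including its dependence on horizon and coverage, for finite classes and for tabular problems.

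## 1 Introduction

Inverse Reinforcement Learning (IRL) [9] looks for a reward under which an observed expert acts optimally. Many algorithms do so by solving a sequence of Markov Decision Processes (MDPs). CSI [6] solves none. It treats the score of a classifier as an optimal action-value function, and estimates the corresponding reward by regression.

Let $H=1/(1-\gamma)$, and let $\mathcal L(R)$ be the expert's suboptimality for the reward $R$, divided by $H$. The main theorem of [6] states that the output $\hat R^C$ of CSI satisfies

$$\mathcal L(\hat R^C)\le \epsilon_C\Delta q+(1+C_*)\,\epsilon_{R,1}.\tag{1}$$

Here $\epsilon_C$ is the classification error, $\Delta q$ the spread of the scores, $\epsilon_{R,1}$ the $L_1$ regression error and $C_*$ a concentration coefficient. The second term is the weak one. It decays at the slow rate of regression, it persists if the regressor is misspecified, and it is infinite if the learned reward leads to states the expert never visits.

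A policy can profit from regression errors only by departing from the expert, and the classifier lets us charge for departures. We therefore subtract a constant $\lambda$ from the reward of every rejected action (Sec. 3). For each $p\in[1,\infty]$, an explicit $\lambda$ yields a reward $R_\lambda$ with

$$\mathcal L(R_\lambda)\le \epsilon_C\Delta q+\min\{2,\,4H\epsilon_C\}^{1-1/p}\,(1+C)^{1/p}\,\epsilon_{R,p},\tag{2}$$

where $C$ bounds the concentration coefficients. At $p=1$ this has the form of (1). At $p=\infty$ it needs no coverage, and it vanishes with $\epsilon_C$ for any bounded regressor.

Sec. 4 proves (2) and its optimality, and Sec. 5 compares it with earlier results. Sec. 6 treats learning from expert transitions alone, which [6] handles by a heuristic without analysis. For classes of log-cardinality $d$, we obtain the rate $\sqrt{H\min(C,H)}\,d/n$, whereas (1) with the usual regression rate gives $C\sqrt{d/n}$.

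## 2 Background and Notation

The state space $S$ and the action space $A$ are finite, with $|A|\ge2$. The dynamics are $P$ and the discount factor is $\gamma\in(0,1)$. Policies are deterministic. A policy $\pi$ has transition matrix $P_\pi$, and value functions $V^\pi_R$ and $Q^\pi_R$ for a reward $R\in\mathbb R^{S\times A}$. We write $Pv(s,a)=\sum_{s'}P(s'|s,a)v(s')$ and $x_+=\max(x,0)$.

The expert $\pi_E$ has stationary distribution $\rho_E$. For finite $p$, $\|\cdot\|_p$ is the $L_p(\rho_E)$ norm. The occupancy measure and the concentration coefficient of $\pi$ are

$$\mu_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t(\rho_E^TP_\pi^t)(s)\,\mathbb 1_{\{a=\pi(s)\}},\qquad C_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\max_s\frac{(\rho_E^TP_\pi^t)(s)}{\rho_E(s)},$$

with $0/0=0$. When $C_\pi$ is finite, the state marginal of $\mu_\pi$ is at most $C_\pi\rho_E$. We set $\bar C=\max_\pi C_\pi$ and $\mu_E=\mu_{\pi_E}$. By stationarity, the state marginal of $\mu_E$ is $\rho_E$. The quantity bounded in (1) is

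$$\mathcal L(R)=(1-\gamma)\,\mathbf E_{s\sim\rho_E}[V^*_R(s)-V^{\pi_E}_R(s)]=\max_\pi\,\langle\mu_\pi-\mu_E,R\rangle .$$

A classifier provides a score $q\in\mathbb R^{S\times A}$ and a rule $\pi_C(s)\in\operatorname{argmax}_aq(s,a)$. Put $v(s)=\max_aq(s,a)$. The regression step of CSI returns an estimate $\hat R^C$ of

$$R^C=q-\gamma Pv,$$

the reward whose optimal value function is $v$.

Making $\mathcal L$ small is trivial if nothing else is required, since $\mathcal L(0)=0$. What CSI adds is that its reward reproduces the value function $v$. The expert has value $v$ exactly when its rewards equal $r_v=v-\gamma P_{\pi_E}v$. We therefore also track the *distortion*

$$\mathcal D(R)=\mathbf E_{s\sim\rho_E}\min\big\{1,\ (R(s,\pi_E(s))-r_v(s))^2\big\}.$$

A possibly randomized procedure is *faithful* on a family of problems if its output satisfies $\mathbf E\,\mathcal D\le2^{-16}$ on each of them. This asks only for a fixed accuracy. We make no attempt to optimize numerical constants.

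## 3 The Penalized Cascading Algorithm

We leave both supervised steps as they are and add one subtraction.

**Algorithm 1.** Penalized CSI

> **Given** expert pairs $(s_i,a_i)$, transitions $(s_j,a_j,s'_j)$ and a penalty $\lambda\ge0$
>
> **Classify** the expert pairs to obtain $q$, $\pi_C$ and $v$
>
> **Regress** $q(s_j,a_j)-\gamma v(s'_j)$ on $(s_j,a_j)$ to obtain $\hat R^C$
>
> **Output** $R_\lambda(s,a)=\hat R^C(s,a)-\lambda\mathbb 1_{\{a\ne\pi_C(s)\}}$

The original algorithm is the case $\lambda=0$. In general, $R_\lambda$ estimates the CSI reward of the sharpened score $q-\lambda\mathbb 1_{\{a\neq\pi_C(s)\}}$. The decision rule, the value function $v$ and the regression error are all unchanged. The penalty requires no further data and no planning.

## 4 Analysis

We first bound $\mathcal L(R_\lambda)$ and then show that the bound cannot be improved. With $e=\hat R^C-R^C$, the relevant quantities are:

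- the classification error $\epsilon_C=\rho_E(\{s:\pi_C(s)\ne\pi_E(s)\})$;
- the spread $\Delta q=\max_{s,a}(v(s)-q(s,a))$ and the margin $m=\min_{s}\min_{a\ne\pi_C(s)}(v(s)-q(s,a))$, which may be zero;
- the overestimation $e^+(s)=\max_a(e(s,a))_+$ and the underestimation $e^-(s)=(-e(s,\pi_E(s)))_+$;
- the regression errors $\epsilon_{R,p}=\|\max_a|e(\cdot,a)|\|_p$ and $\epsilon_{R,\infty}=\max_{s,a}|e(s,a)|$, of which $\epsilon_{R,1}$ is the $\epsilon_R$ of [6];
- the coefficient $C_*=C_{\hat\pi}$ of an optimal policy $\hat\pi$ for $R_\lambda$.

**Theorem 1.** *For every $\lambda\ge0$ and every $b$ with $0\le b\le(\lambda+m)/(2H)$,*

$$0\le\mathcal L(R_\lambda)\le\epsilon_C(\Delta q+\lambda+2Hb)+C_*\|(e^+-b)_+\|_1+\|(e^--b)_+\|_1 .$$

*If $C_*=\infty$, the middle term is read as $0$ when $e^+\le b$ on all of $S$, and as $+\infty$ otherwise. Moreover, for every $\lambda$,*

$$\mathcal D(R_\lambda)\le\epsilon_C+\mathbf E_{s\sim\rho_E}\big[\mathbb 1_{\{\pi_C(s)=\pi_E(s)\}}\min\{1,e(s,\pi_E(s))^2\}\big]\le\epsilon_C+\epsilon_{R,1}.\tag{3}$$

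*Proof.* Fix a policy $\pi$ and let $\delta_\pi=\mu_\pi(\{(s,a):a\ne\pi_C(s)\})$. Note that $\delta_{\pi_E}=\epsilon_C$. Write

$$R_\lambda=(v-\gamma Pv)-\Gamma+e,\qquad \Gamma(s,a)=v(s)-q(s,a)+\lambda\mathbb 1_{\{a\ne\pi_C(s)\}}.$$

By telescoping, $\langle\mu_\pi,v-\gamma Pv\rangle=(1-\gamma)\rho_E^Tv$, which does not depend on $\pi$. The function $\Gamma$ vanishes on the classifier's actions and lies in $[\lambda+m,\lambda+\Delta q]$ on the others. Hence

$$\langle\mu_\pi-\mu_E,R_\lambda\rangle\le(\Delta q+\lambda)\epsilon_C-(\lambda+m)\delta_\pi+\langle\mu_\pi-\mu_E,e\rangle.\tag{4}$$

Next, run $\pi$ and $\pi_C$ from a common state $s_0\sim\rho_E$. Use common transitions until the first time $T$ at which their actions differ. With $(s_t)$ the trajectory of $\pi$,

$$\mathrm{TV}(\mu_\pi,\mu_{\pi_C})\le(1-\gamma)\sum_t\gamma^t\Pr(T\le t)=\sum_t\gamma^t\Pr(T=t)\le\sum_t\gamma^t\Pr(\pi(s_t)\ne\pi_C(s_t))=H\delta_\pi .$$

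The same holds for $\pi_E$, so $\kappa:=\mathrm{TV}(\mu_\pi,\mu_E)\le H(\delta_\pi+\epsilon_C)$.

Split $\mu_\pi-\mu_E$ into its positive and negative parts $\mu^+\le\mu_\pi$ and $\mu^-\le\mu_E$. Each has mass $\kappa$. Since $x\le b+(x-b)_+$,

$$\langle\mu^+,e\rangle\le b\kappa+C_\pi\|(e^+-b)_+\|_1,\qquad\langle\mu^-,-e\rangle\le b\kappa+\|(e^--b)_+\|_1 .$$

Substituting into (4) gives

$$\langle\mu_\pi-\mu_E,R_\lambda\rangle\le\epsilon_C(\Delta q+\lambda+2Hb)-(\lambda+m-2Hb)\delta_\pi+C_\pi\|(e^+-b)_+\|_1+\|(e^--b)_+\|_1.\tag{5}$$

The term in $\delta_\pi$ is nonpositive, and taking $\pi=\hat\pi$ proves the first claim. For (3), note that $R_\lambda(s,\pi_E(s))-r_v(s)=e(s,\pi_E(s))$ wherever $\pi_C(s)=\pi_E(s)$, and that $\min\{1,x^2\}\le|x|$. □

Taking $\lambda=b=0$ recovers (1). The theorem also says more about the unmodified algorithm. If $m>0$, the choice $b=m/(2H)$ and the inequality $(x-b)_+\le x^2/(4b)$ give

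$$\mathcal L(\hat R^C)\le2\epsilon_C\Delta q+(1+C_*)\frac{H}{2m}\,\epsilon_{R,2}^2,$$

which is quadratic in the regression error. The penalty lets us choose the margin instead of assuming one. Doing so requires only upper bounds on the errors.

**Corollary 1.** *Let $p\in[1,\infty]$, $\epsilon_C\le\eta_C$ and $\epsilon_{R,p}\le\eta_R$, with $\eta_C,\eta_R>0$. If $p<\infty$, assume $\bar C\le C<\infty$. Put $\alpha=\min\{2,4H\eta_C\}$. For a penalty depending only on $(p,\gamma,C,\eta_C,\eta_R)$,*

$$\mathcal L(R_\lambda)\le\epsilon_C\Delta q+\alpha^{1-1/p}(1+C)^{1/p}\eta_R .$$

*For $p=\infty$ the last term is $\alpha\eta_R$, and neither the bound nor the penalty involves $C$.*

*Proof.* For $p=1$ take $\lambda=b=0$. For $\alpha=2$ take $\lambda=0$. In that case (4) and Jensen's inequality give, for finite $p$,

$$\mathcal L(R_0)\le\epsilon_C\Delta q+C^{1/p}\|e^+\|_p+\|e^-\|_p,\tag{6}$$

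and $C^{1/p}+1\le2^{1-1/p}(1+C)^{1/p}$. For $p=\infty$, the last term of (4) is at most $2\eta_R$.

In the remaining cases take $\lambda=2Hb$, so that the first term of Theorem 1 is at most $\epsilon_C\Delta q+\alpha b$. If $p=\infty$, the choice $b=\eta_R$ cancels the other two terms. Otherwise let $\omega=((1+C)/\alpha)^{1/p}\eta_R$ and $b=(1-1/p)\omega$. Young's inequality gives $(x-b)_+\le x^p/(p\omega^{p-1})$ for $x\ge0$. The other two terms therefore sum to at most $(1+C)\eta_R^p/(p\omega^{p-1})=\alpha\omega/p$. The total is $\epsilon_C\Delta q+\alpha\omega$. □

Corollary 1 of [6] obtains uniqueness of the optimal policy from two perfect learners. A perfect classifier is enough.

**Corollary 2.** *If $\rho_E>0$, $\epsilon_C=0$ and $\lambda+m>2H\epsilon_{R,\infty}$, then $\pi_E$ is the unique optimal policy for $R_\lambda$.*

*Proof.* Here $\pi_C=\pi_E$, and every other policy has $\delta_\pi>0$. With $b=\epsilon_{R,\infty}$, the right side of (5) is negative for every such policy. □

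One might hope to combine the two learners more cleverly than by a constant penalty. Call a *combination rule* any possibly randomized map from $(q,\pi_C,\hat R^C)$ to a reward. From now on we normalize the score so that $v\in[0,1]^S$, and we assume $\gamma\ge1/2$.

**Theorem 2.** *Fix $\gamma$, $p\in[1,\infty]$, $C\in[2,\infty)$ and $\eta_C,\eta_R\in(0,2^{-17}]$. Consider all MDPs, experts and learner outputs with $\bar C\le C$, $\epsilon_C\le\eta_C$ and $\epsilon_{R,p}\le\eta_R$. With $\alpha=\min\{2,4H\eta_C\}$, let*

$$\Psi=\min\big\{\alpha,\ \alpha^{1-1/p}(1+C)^{1/p}\eta_R\big\}.$$

*Some faithful combination rule has $\mathcal L\le\Psi$ on all these problems. Every faithful combination rule has $\mathbf E\,\mathcal L\ge2^{-16}\Psi$ on one of them.*

The proof rests on a family of MDPs that will serve again in Sec. 6.

**A hard family.** The parameters are integers $k,B\ge1$ and $M\ge2$, and reals $h,w,\tau$ with

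$$4\le h\le4H,\qquad0<\tau\le1/4,\qquad0<kBhw\le1/2 .$$

There is a rest state $o$, and there are $kB$ blocks, arranged in $k$ groups of $B$. Block $i$ consists of a gate $g_i$ and $M$ cells. Cell $j$ consists of two states $(i,j,0)$ and $(i,j,1)$. We set $v(i,j,z)=z$, and $v=0$ elsewhere. The actions are $0$ and $1$.

An instance assigns to each block a triple $(a_i,J_i,\sigma_i)\in\{0,1\}\times\{1,\dots,M\}\times\{0,1\}$. In each group, at most one block has $(a_i,\sigma_i)\ne(0,0)$. The expert plays $a_i$ at $g_i$ and $0$ elsewhere. With $\theta_{ij}=\frac14+\tau\sigma_i\mathbb 1_{\{j=J_i\}}$, the dynamics are as follows.

- From $(i,j,z)$, either action leads to $g_i$ with probability $1/h$, to $(i,j,1)$ with probability $\theta_{ij}$, and otherwise to $(i,j,0)$.
- From $g_i$, either action leads to $o$ with probability $1/2$. Otherwise, action $a_i$ leads to $(i,j,0)$ with $j$ uniform, and action $1-a_i$ leads to $(i,J_i,0)$.
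- From $o$, either action leads to a uniformly chosen state $(i,j,0)$ with probability $kBw/(2\rho_o)$, and otherwise stays at $o$. Here $\rho_o=1-kB(h+1)w\ge3/8$.

The expert's chain is irreducible and aperiodic. Balancing flows gives

$$\rho_E(o)=\rho_o,\quad\rho_E(g_i)=w,\quad\rho_E(i,j,1)=\theta_{ij}\frac{hw}M,\quad\rho_E(i,j,0)=(1-\theta_{ij})\frac{hw}M .$$

If the cells of each block are merged into one state, the resulting chain does not depend on the policy. So under any policy started from $\rho_E$, and at all times, $o$ has mass $\rho_o$, each gate has mass $w$, and the cells of each block have total mass $hw$. One step later, $(i,j,1)$ has mass at most $\theta_{ij}hw$, and $(i,j,0)$ has mass at most $(1-1/h-\theta_{ij})hw+w=(1-\theta_{ij})hw$. Hence $\bar C\le M$.

**Lemma 1.** *Suppose a reward $R$ is computed from $n\ge0$ independent triples $(s,\pi_E(s),s')$, where $s\sim\rho_E$ and $s'\sim P(\cdot|s,\pi_E(s))$. Assume $nw\le1/4$ and $n\tau^2hw/M\le1/96$. Under a suitable prior on instances,*

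$$\mathbf E\,\mathcal L(R)+\frac{4\tau}B\,\mathbf E\,\mathcal D(R)\ge2^{-11}khw\tau .$$

*In particular, if $B=\lfloor1/(2khw)\rfloor$, every faithful procedure has $\mathbf E\,\mathcal L\ge2^{-12}khw\tau$ on some instance.*

*Proof.* We first split both losses over the blocks, for a fixed reward $R$. Write $V=V_R^{\pi_E}$ and

$$\mathcal L_i=w\,\big(Q^{\pi_E}_R(g_i,1-a_i)-V(g_i)\big)_+ .$$

Let $\pi$ differ from $\pi_E$ exactly at the gates with $\mathcal L_i>0$. The performance difference identity [4] reads $\langle\mu_\pi-\mu_E,R\rangle=\langle\mu_\pi,Q_R^{\pi_E}-V\rangle$. Each gate has occupancy $w$, so $\mathcal L(R)\ge\sum_i\mathcal L_i$.

Fix a block $i$ and define the following quantities, which depend on $R$ only:

$$y_j=R((i,j,1),0)-R((i,j,0),0),\qquad x_j=R((i,j,0),0)+\frac\gamma4y_j,\qquad u_j=x_j-\frac1M\sum_{j'}x_{j'} .$$

We have $r_v(i,j,1)-r_v(i,j,0)=1$. If $y_j<1/2$, then $R$ misses $r_v$ by more than $1/4$ at one state of cell $j$, and that state has mass at least $hw/(4M)$. Therefore $\mathcal D(R)\ge\sum_i\mathcal D_i$, where

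$$\mathcal D_i=\frac{hw}{64M}\,\#\{j:y_j<1/2\}.$$

The two states of a cell have the same transitions, so $V(i,j,1)-V(i,j,0)=y_j$. The Bellman equation then gives

$$V(i,j,0)=\ell\Big(R((i,j,0),0)+\gamma\theta_{ij}y_j+\frac\gamma hV(g_i)\Big),\qquad\ell=\frac1{1-\gamma+\gamma/h}\ge\frac h5 .$$

When block $i$ has parameters $(a,J,\sigma)$, it follows that

$$\mathcal L_i=w\Big(R(g_i,1-a)-R(g_i,a)+\frac{\gamma\ell}2X_{J,\sigma}\Big)_+,\qquad X_{J,\sigma}=u_J+\sigma\gamma\tau\Big(1-\frac1M\Big)y_J .$$

Changing $a$ reverses the sign of the reward difference. By convexity, for fixed $R$,

$$\tfrac12\textstyle\sum_{a}\mathcal L_i\ \ge\ \frac{hw}{20}\,(X_{J,\sigma})_+ .\tag{7}$$

We now choose the prior. All the $J_i$ are independent and uniform. Independently in each group, one uniformly chosen block is *active* and receives a uniform pair $(a_i,\sigma_i)$. The other blocks receive $(0,0)$. Condition on block $i$ being active, on the parameters of all other blocks, and on the internal randomness of the procedure. Let $\mathbb P_{a,J,\sigma}$ be the law of the sample, and let $U$ be the event that no triple starts at $g_i$.

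The restriction of $\mathbb P_{a,J,0}$ to $U$ is a measure $\nu$ that depends on neither $a$ nor $J$. Its mass is at least $1-nw\ge3/4$. The restriction of $\mathbb P_{a,J,1}$ to $U$ does not depend on $a$. Let $\nu_J$ be its pointwise minimum with $\nu$.

To bound the mass of $\nu_J$, apply the chain rule and $\mathrm{KL}\le\chi^2$, first to $s$ and then to $s'$ given $s$:

$$\mathrm{KL}(\mathbb P_{a,J,1}\,\|\,\mathbb P_{a,J,0})\le n\,\frac{hw}M\,\tau^2\Big[\Big(4+\frac43\Big)+(4+2)\Big]\le\frac18 .$$

By Pinsker's inequality, the two laws are within $1/4$ in total variation. So $\nu_J$ has mass at least $1/2$.

Integrate (7) against $\nu$ when $\sigma=0$ and against $\nu_J$ when $\sigma=1$. Since $\sum_Ju_J=0$, we have $\sum_J(u_J)_+=\frac12\sum_J|u_J|$. Using also $\nu\ge\nu_J$, we obtain, under the conditioning above,

$$\mathbf E[\mathcal L_i]+\tau\,\mathbf E[\mathcal D_i\mid a_i=\sigma_i=0]\ \ge\ \frac{hw}{80M}\sum_J\int\Big(|u_J|+(X_{J,1})_++\tau\mathbb 1_{\{y_J<1/2\}}\Big)\,d\nu_J .$$

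If $y_J\ge1/2$, then $X_{J,1}\ge u_J+\tau/8$. The integrand is thus always at least $\tau/8$, and the right side is at least $2^{-11}hw\tau$.

It remains to remove the conditioning. Block $i$ is active with probability $1/B$. Given that it is active with $a_i=\sigma_i=0$, the instance has the same law as given that every block of its group has $(a,\sigma)=(0,0)$. The latter event has probability $1/4$. Since both losses are nonnegative, the unconditional expectations satisfy

$$B\,\mathbf E\,\mathcal L_i+4\tau\,\mathbf E\,\mathcal D_i\ge2^{-11}hw\tau .$$

Summing over the $kB$ blocks and dividing by $B$ gives the first claim. For the second, $B\ge1/(4khw)$, so faithfulness bounds the distortion term by $2^{-12}khw\tau$. □

*Proof of Theorem 2.* For the upper bound, keep $\pi_C$, replace $q$ by the flat score $(s,a)\mapsto v(s)$, and replace $\hat R^C$ by $\hat R^C+v-q$. This preserves $e$ and makes $\Delta q=0$. Clip the estimate to $[v(s)-\gamma,v(s)]$, which contains its target. No error increases, and now $\epsilon_{R,\infty}\le1$. Apply Corollary 1 with exponent $p$ or $\infty$, whichever gives the smaller bound. The rule is faithful by (3).

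For the lower bound, take

$$k=1,\quad w=\eta_C,\quad h=\min\Big\{4H,\frac1{2w}\Big\},\quad M=\lfloor C\rfloor,\quad\tau=\min\Big\{\frac14,\ \eta_R\Big(\frac M{hw}\Big)^{1/p}\Big\},$$

and $B=\lfloor1/(2hw)\rfloor$. In every instance let $q(s,a)=v(s)-a$, so that $\pi_C\equiv0$. Let $\hat R^C=q-\gamma/4$ on the cells and $\hat R^C=q$ elsewhere.

The classifier errs on at most one gate, so $\epsilon_C\le\eta_C$. The regressor errs by $\gamma\tau$ on at most one cell, of mass $hw/M$, so $\epsilon_{R,p}\le\eta_R$. The rule receives the same input in every instance, so Lemma 1 applies with $n=0$. Finally, $hw\ge\alpha/4$ and $M\ge(1+C)/2$, which give $hw\tau\ge\Psi/16$. □

The same family shows that some modification of CSI is necessary. Keep $q$ and $\hat R^C$ as above, and take $k=B=1$, $h=4H$, $w=1/(2h)$, $\tau=1/4$ and $(a_1,\sigma_1)=(0,1)$. Then $\epsilon_C=0$, and $\epsilon_{R,p}\to0$ as $M\to\infty$ for every finite $p$. Yet $R_\lambda$ has $y_j=1$ and $u_j=0$, so the formula for $\mathcal L_i$ gives

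$$\mathcal L(R_\lambda)\ge\frac1{640}-\frac{1+\lambda}{8H}.$$

Removing the concentration coefficient thus requires a margin of order $H$.

## 5 Related Work

CSI and the bound (1) are due to Klein et al. [6]. Their earlier algorithm SCIRL [5] also has an additive bound with a concentration coefficient, and [10] places the two methods in a common framework. For softmax experts, van der Laan et al. [17] recover a normalized reward by classification followed by regressions. Their bound on the reward error adds the errors of the two stages and assumes coverage. Fluri et al. [2] show that, without coverage, a reward with small average error can still be a poor one to optimize.

The closest coverage-free result we know is that of Zhao, Wang and Bai [18]. In tabular episodic MDPs they estimate, pessimistically, the rewards with prescribed value and advantage functions. This makes the expert $\varepsilon$-optimal with a sample size of order $\varepsilon^{-2}$. Their criterion also asks for accurate values, and their normalization differs from ours. In our setting, pessimism alone gives the $\sqrt{N/n}$ branch of Theorem 4 below. The penalty gives the $1/n$ branch, and Theorem 3 removes coverage for general classes.

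Lazzati et al. [7] construct tabular sets of rewards for which the expert is exactly optimal with high probability. Membership in such a set does not by itself ensure closeness to a prescribed reward, and Theorem 4 quantifies the tension between the two goals. Schlaginhaufen and Kamgarpour [15] prove $1/n$ rates without uniform coverage for entropy-regularized IRL. They use linear rewards, a nondegenerate Hessian and access to the MDP, none of which is assumed here.

Several of our ingredients are known. The telescoping step is potential-based shaping [8]. The reward $q-v$ rationalizes a cloned policy with no regression at all, as observed for softmax policies in [3,17], but it discards $v$. Lowering rewards to enforce a known policy is studied as policy teaching [13]; here the policy is learned and the expert also pays the penalty. The coupling in Theorem 1 is the usual one for behavioral cloning [14], and ignoring errors below a gap divided by the horizon recalls the clipping of [16].

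Theorem 2 is in the spirit of the structure-agnostic lower bounds for doubly robust estimation [1], where products of errors also arise. Hiding the expert's action in rare states comes from [11]. An $H^{3/2}/n$ rate arises for a different problem, imitation with known dynamics, in [12].

## 6 Learning from Expert Data Alone

### 6.1 Generalities

**Data.** We observe $n$ independent expert triples $(s_i,a_i,s'_i)$, distributed as in Lemma 1. The function $v\in[0,1]^S$ is arbitrary but fixed in advance. It may, for example, be the top score of a classifier trained on a separate sample. We write $f^*=P_{\pi_E}v$.

**Unobserved actions.** The data say nothing about the dynamics under other actions, so $\epsilon_{R,1}$ need not vanish and (1) gives no rate. Following the idea behind the heuristic of [6], we give these actions a low reward. Theorem 1 can analyze this, because it does not charge for underestimation away from the expert's actions.

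**Algorithm 2.** Penalized CSI with expert data only

> **Given** the triples $(s_i,a_i,s_i')$, the function $v$ and a threshold $b\ge0$
>
> **Classify** the pairs $(s_i,a_i)$ to obtain $\pi_C$
>
> **Regress** $v(s'_i)$ on $s_i$ to obtain $\hat f\in[0,1]^S$
>
> **Set** $\hat R^C(s,a)=v(s)-\gamma\hat f(s)$ if $a=\pi_C(s)$, and $\hat R^C(s,a)=v(s)-\gamma$ otherwise
>
> **Output** $R_\lambda$ with $\lambda=2Hb$

We analyze it with the flat score $q(s,a)=v(s)$, for which $\Delta q=0$. We have $|e|\le1$ everywhere and $e\le0$ on rejected actions. Wherever $\pi_C(s)=\pi_E(s)$, the error on that action is $\gamma(f^*(s)-\hat f(s))$. Together with (3), this gives

$$\max\{\|e^+\|_2^2,\ \|e^-\|_2^2,\ \mathcal D(R_\lambda)\}\le\epsilon_C+\|\hat f-f^*\|_2^2.\tag{8}$$

Below, $c>0$ denotes a universal constant. The lower bounds apply to all procedures that use the sample, whether or not they are cascades.

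### 6.2 Finite Classes

Suppose that $\pi_E\in\Pi$ and $f^*\in\mathcal F\subset[0,1]^S$, for known classes with $\log|\Pi|\le d$ and $\log|\mathcal F|\le d$. Let $\pi_C$ be any member of $\Pi$ consistent with the data, and let $\hat f$ be a least-squares fit in $\mathcal F$.

**Theorem 3.** *Let $1\le d\le n$ and $\bar C\le C$, where $C\in[2,\infty]$. Put*

$$\Phi=\min\Big\{1,\ \sqrt{\frac{Cd}n},\ \sqrt{CH}\,\frac dn,\ H\frac dn\Big\}.$$

*(a) With $b$ depending only on $(n,d,C,\gamma)$, Algorithm 2 satisfies $\mathbf E\,\mathcal L\le12\Phi$ and $\mathbf E\,\mathcal D\le8d/n$. In particular, it is faithful once $n\ge2^{19}d$.*

*(b) If $d\ge\log(5n)$, there exist $S$, $v$, $\Pi$ and $\mathcal F$, with $|A|=2$, such that every faithful procedure has $\mathbf E\,\mathcal L\ge c\,\Phi/\log(5n)$ on some instance meeting these assumptions.*

*Proof.* (a) Put $x=d/n$. A union bound gives $\Pr(\epsilon_C>y)\le\exp(d-ny)$, so $\mathbf E\,\epsilon_C\le(d+1)/n\le2x$.

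For $f\in\mathcal F$, let $\phi=f-f^*$ and $\xi=v(s')-f^*(s)$. The excess squared loss on one triple is $Z=\phi(s)^2-2\phi(s)\xi$. Hoeffding's lemma and $|\phi|\le1$ give

$$\mathbf E[\exp(-Z)\mid s]\le\exp(-\phi(s)^2/2)\le1-\phi(s)^2/3 .$$

By Markov's inequality, $f$ fits the sample at least as well as $f^*$ with probability at most $\exp(-n\|\phi\|_2^2/3)$. A union bound and integration yield $\mathbf E\|\hat f-f^*\|_2^2\le6x$. The right side of (8) thus has expectation at most $8x$.

We now compare three choices of $b$.

- With $b=0$, (4) gives $\mathcal L\le2$. For finite $C$, (6) also gives $\mathbf E\,\mathcal L\le(\sqrt C+1)\sqrt{8x}\le6\sqrt{Cx}$.
- With $b=1$, the last two terms of Theorem 1 vanish, so $\mathbf E\,\mathcal L\le8Hx$.
- With $C$ finite and $b=\sqrt{C/(2H)}$, Theorem 1 and $(y-b)_+\le y^2/(4b)$ give $\mathbf E\,\mathcal L\le8Hbx+4Cx/b\le12\sqrt{CH}\,x$.

The choice with the smallest bound proves (a).

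(b) In the hard family, take

$$k=\Big\lfloor\frac d{\log(5n)}\Big\rfloor,\quad w=\frac1{8n},\quad h=4\min\Big\{H,\frac nk\Big\},\quad M=\lfloor\min(C,h)\rfloor,\quad\tau=\frac14\sqrt{\frac Mh},\quad B=\Big\lfloor\frac{4n}{kh}\Big\rfloor .$$

The conditions of Lemma 1 hold, since $nw=1/8$ and $n\tau^2hw/M=1/128$. The family contains at most $(1+B)^k$ experts and $(1+BM)^k$ functions $f^*$. We take these as $\Pi$ and $\mathcal F$. Since $BM\le4n$, both have log-cardinality at most $k\log(5n)\le d$.

Lemma 1 gives $\mathbf E\,\mathcal L\ge2^{-17}(k/n)\sqrt{Mh}$ on some instance. Let $G=\min\{H,n/d\}$. Then $h\ge4G$, $M\ge\min(C,G)/2$ and $k\ge d/(2\log(5n))$. The claim follows because $\Phi=(d/n)\sqrt{G\min(C,G)}$. □

Coverage therefore stops mattering once $C$ exceeds $H$. Moreover, the bound $\mathbf E\,\mathcal L\le8Hd/n$ uses neither coverage nor the assumption $f^*\in\mathcal F$.

### 6.3 Tabular Problems

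In a tabular problem the regressor can be made pessimistic at every state, as in [18]. Combined with the penalty, this saves a further factor $\sqrt H$ with no coverage assumption. Here we measure the sum of the two losses.

**Theorem 4.** *Let $6\le N\le n$ and $\Phi_0=\min\{\sqrt{N/n},\ \sqrt H\,N/n\}$. Over all problems with at most $N$ states,*

$$c\,\Phi_0\ \le\ \inf_{\text{procedures}}\ \sup_{\text{problems}}\ \mathbf E[\mathcal L+\mathcal D]\ \le\ 12\log(2n)\,\Phi_0 .$$

*The upper bound is attained by Algorithm 2, with $\mathbf E\,\mathcal D\le6\log(2n)N/n$.*

*Proof.* Put $\beta=\log(2n)$ and $x=N/n$. Let $n_s$ be the number of triples starting at $s$, and let $\bar v_s$ be the mean of $v(s')$ over them. If $n_s>0$, let $\pi_C(s)$ be the observed action and $\hat f(s)=\min\{1,\bar v_s+\sqrt{\beta/(2n_s)}\}$. If $n_s=0$, choose $\pi_C(s)$ arbitrarily and set $\hat f(s)=1$.

Let $\mathcal G$ be the event that $|\bar v_s-f^*(s)|\le\sqrt{\beta/(2n_s)}$ at every visited state. Hoeffding's inequality, applied conditionally on the starting states, gives $\Pr(\mathcal G^c)\le x$. On $\mathcal G$ we have $e\le0$ everywhere and $e^-(s)^2\le4\beta/(n_s+1)$. As $n_s$ is binomial, $\rho_E(s)\,\mathbf E[1/(n_s+1)]\le1/n$. Therefore

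$$\mathbf E\,\epsilon_C\le x,\qquad\mathbf E\big[\mathbb 1_{\mathcal G}\|e^-\|_2^2\big]\le4\beta x,$$

and (3) gives $\mathbf E\,\mathcal D\le(2+4\beta)x$.

On $\mathcal G$, apply Theorem 1, whose middle term vanishes. On $\mathcal G^c$, (4) gives $\mathcal L\le2Hb\epsilon_C+2$. With $b=0$ we obtain $\mathbf E\,\mathcal L\le2\sqrt{\beta x}+2x$. With $b=\sqrt{\beta/(4H)}$ we obtain

$$\mathbf E\,\mathcal L\le4Hbx+\beta x/b+2x=4\sqrt{\beta H}\,x+2x .$$

Since $x\le\Phi_0$ and $\beta\ge1$, the better choice gives the upper bound.

For the lower bound, take $B=1$, $M=2$ and $k=\lfloor(N-1)/5\rfloor\ge N/10$. Define $w$, $h$ and $\tau$ by the formulas in the proof of Theorem 3(b). The family has $5k+1\le N$ states. Since $4\tau\le1$, Lemma 1 gives

$$\mathbf E[\mathcal L+\mathcal D]\ge2^{-16}\,\frac kn\sqrt{2h}\ \ge\ c\,\Phi_0 .\qquad□$$

## 7 Conclusion

The guarantee of [6] is the endpoint $p=1$ of a family of bounds that a constant penalty makes available. Along this family, the classification error damps the regression error and the dependence on coverage fades. With clipping, these bounds are optimal up to a universal constant among faithful ways of combining the two learners.

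With expert data alone and no coverage, the unnormalized suboptimality is of order $H^2d/n$ for finite classes and $H^{3/2}N/n$ for tabular problems. Both rates are optimal up to a logarithm, in the senses of Theorems 3 and 4, once $n$ exceeds $Hd$ and $HN$ respectively.

Like (1), these results concern the expert's optimality for the learned reward, not the recovery of the reward the expert actually pursues. Theorem 1 holds however the data were collected, while the rates of Sec. 6 assume independent transitions. The exact logarithmic factors, and the minimax rates for dependent trajectories, remain open.
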